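\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{formalone}{Theorem 1}
\newtheorem*{formaltwo}{Theorem 2}
\newtheorem*{formalthree}{Theorem 3}

\title{Algorithmic Polyculture and Optimal Exploration\\ in Hiring Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firms that hire greedily have no reason to give a doubtful candidate a second chance. Hedden and Raghavan ask whether a labor market explores enough anyway, since no two firms can hire the same person. We answer this question in their model, extended so that a firm sees each rival's outcome with probability $q$. Take $n$ firms and a horizon $T$ that is a small power of $n$. Monoculture has regret $\Theta(nT)$, and so does polyculture when $q=0$ or $q=1$. But for every $q$ strictly in between, polyculture has regret $O(n\log^2T)$, the best order available to a planner who explores on purpose. This holds for any hiring order, provided that the employment rate exceeds an explicit threshold, below which regret is again linear. Ensembling does not preserve the benefit. A monoculture that pools all of the firms' data can have regret exponentially larger than the polyculture from which it was built.
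\end{abstract}

\section{Introduction}

Employers increasingly evaluate applicants with algorithms, and many of them use the same one. One worry about such \textit{algorithmic monoculture} \citep{kr} concerns learning. We find out how good a worker is by employing her. If she gets off to a bad start, and everyone consults the same record, then nobody employs her again and the mistake is never corrected. \citet{hr}, who reject most objections to monoculture, take this one to be perhaps the strongest. They prove that in a two-armed bandit, greedy agents split into isolated groups are more likely to generate data identifying the better arm than are agents who share everything.

But they also offer monoculture two replies. The first is that hiring is no ordinary bandit problem. A candidate can work for only one firm, so most firms must go some way down their lists, and perhaps this externality supplies all the exploration we need. The second is that the algorithms of a polyculture can be merged into one \textit{ensemble} that knows everything any of them knows. Hedden and Raghavan study both replies by simulation. They find that polyculture has lower regret than ordinary monoculture, and that the ensemble has much lower regret than either. For tractability, they assume that every firm sees the outcome of every hire.

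We show that a great deal turns on this assumption. In our version of their model (\S\ref{sec:hiring}), a firm sees each rival's outcome with probability $q$, so that theirs is the case $q=1$. In that case the externality is not enough (\S\ref{sec:exploration}). Under monoculture and polyculture alike, a constant fraction of the best candidates are locked out for good. But for any $q$ strictly between $0$ and $1$, and provided that jobs are not too scarce, a large polyculture learns at the optimal rate. No firm ever tries to explore, and nobody coordinates them. Competition among firms with slightly different data carries out an upper confidence bound algorithm by itself.

This also undercuts the second reply (\S\ref{sec:ensembling}). Pooling the firms' data removes the disagreement that was generating the data, and over long horizons the ensemble loses by an exponential factor. We state our results informally in the main text and give formal statements and full proofs in the appendices.

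\section{Hiring}
\label{sec:hiring}

There are $n$ firms, $k>n$ candidates, and $T$ rounds. Candidate $i$ has an unknown quality $\mu_i$. Each time she is hired, she succeeds with probability $\mu_i$ and otherwise fails. In each round the firms move in some order, and each hires the available candidate to whom it gives the highest score, breaking ties uniformly at random. A firm that has seen $S$ successes in $N$ observations of a candidate gives her the score
\[
\frac{\alpha+S}{\alpha+\beta+N},
\]
which is the posterior mean for a Beta$(\alpha,\beta)$ prior.\footnote{So firms learn from the outcomes they see. They draw no inferences from their rivals' choices.} The systems we compare differ only in what is observed.

In \textit{polyculture}, each firm starts with its own $N_0\ge0$ independent samples of each candidate. After each round it sees the outcome of its own hire, and it sees each other outcome independently with probability $q$. In \textit{monoculture}, all firms share a single set of $N_0$ initial samples per candidate and see all outcomes. In \textit{ensemble monoculture}, they share all $nN_0$ of the polyculture's initial samples per candidate and see all outcomes.

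The \textit{regret} of a round is the total quality of the best $n$ candidates minus the total quality of those hired. We write $\Reg(T)$ for expected regret over $T$ rounds with the qualities held fixed. We write $\BR(T)$ for Bayesian regret, which also averages over qualities drawn independently from Beta$(\alpha,\beta)$.

Two further quantities will matter. One is the employment rate $\rho=n/k$. The other is the highest score a candidate can have before she has ever worked, together with the fraction of candidates who are really better than that:
\[
m=\frac{\alpha+N_0}{\alpha+\beta+N_0},\qquad \rho^*=\P(\mu_i>m).
\]
When $\rho>\rho^*$, a newcomer with a perfect application looks better than the marginal candidate who deserves a job. With the parameters of Hedden and Raghavan's simulations ($\alpha=\beta=2$ and $N_0=5$), we have $\rho^*=92/729$, or about $13\%$.

\section{Exploration}
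\label{sec:exploration}

\subsection{Disagreement as Optimism}

Greedy agents who share a history can fail to learn \citep{bhss}. Dividing them into groups or sparse networks can help \citep{bg,zollman,hr}, as can diversity in the decision problems they face \citep{kannan,bastani}. So can having very many arms, when the aim is to find a single good one \citep{bayati}. But our firms all value candidates in the same way, and together they must find nearly all of the best $n$. How well can they do?

\begin{theorem}[Informal]
\label{thm:phase}
In a large market, over a horizon that is a small power of the number of firms, Bayesian regret is as shown in Table~\ref{tab:regret}. In particular, when $\rho>\rho^*$, polyculture achieves the planner's rate if and only if $0<q<1$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
 & $\rho<\rho^*$ & $\rho>\rho^*$\\
\hline
Monoculture & $\Theta(nT)$ & $\Theta(nT)$\\
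Polyculture, $q=1$ & $\Theta(nT)$ & $\Theta(nT)$\\
Polyculture, $0<q<1$ & $\Theta(nT)$ & $O(n\log^2T)$\\
Polyculture, $q=0$ & not determined & $\Theta(nT)$\\
Any planner & $\Omega(n\log^2T)$ & $\Omega(n\log^2T)$\\
\hline
\end{tabular}
\caption{Bayesian Regret.}
\label{tab:regret}
\end{table}

The planner here makes every hire, sees every outcome, and starts with $N_0$ samples of each candidate, as the monoculture does.\footnote{When $N_0=0$, the planner has access to everything that any firm sees, so the polyculture is optimal up to a constant factor among all policies. When $N_0>0$, the firms between them hold more initial samples than this planner. We consider pooling those samples in \S\ref{sec:ensembling}. The rate $\log^2T$ for Bayesian regret goes back to \citet{lai}.}

Here's why missing data helps. Suppose a candidate has been hired $s$ times. Her full record misestimates her quality by about $1/\sqrt{s}$. If firms differ only in their initial samples, their scores differ by at most about $1/s$, which is too little to make up for a bad run. But if each has seen a random part of her record, their scores are spread over a range of order $1/\sqrt{s}$. Disagreement is then on the same scale as uncertainty. And she doesn't need the typical firm to think well of her, since she needs only one offer. In effect the market judges her by one of her highest scores, and a high score is an upper confidence bound.

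Each half of this explanation has a precedent. \citet{pg} show that in a one-shot matching market, polyculture selects candidates by their highest score. \citet{mars} and \citet{clm} design bandit algorithms whose index is the most optimistic of several subsample means. In those algorithms, a central learner collects the estimates and takes the maximum. In our market nobody does. A firm's optimism about a candidate may be wasted because it moves early and hires someone else, and firms that move late face whoever is left. The main work is to show that these losses are small, however the firms are ordered.

The closest earlier result on greedy agents is due to \citet{imsw}. They show that a platform can achieve near-optimal regret, for a constant number of arms, by designing a layered network that determines who sees which past outcomes. Our result needs no designer and no tuning of $q$, and it covers many arms and exclusive hires. Work on bandits in matching markets, such as \citet{lmj}, obtains logarithmic regret by having the agents rank by confidence bounds themselves.

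The upper bound comes from a guarantee for fixed qualities. Let $\Delta_i$ be the distance from $\mu_i$ to the $n$th highest of the other candidates' qualities, and let $L=3\ln(kT)$.

\begin{theorem}[Informal]
\label{thm:fixed}
Suppose that $0<q<1$ and that the $n$th best candidate has quality below $m$. For any hiring order, polyculture has regret at most of order $(L/q)\bigl(\sum_i1/\Delta_i+Tn^{1-\gamma}\bigr)$, for some $\gamma>0$. If the order is random in each round, $q\le 1/L$, and $n$ is at least a constant times $L/q$, then the second term can be dropped.
\end{theorem}

The first term has the familiar logarithmic form of the optimal rate for bandits with multiple plays \citep{avw}. The first claim also holds if sequential hiring is replaced by any stable matching, whatever the candidates' preferences over firms. And both claims cover firms that use plain empirical means ($\alpha=\beta=0$ and $N_0\ge1$), for which $m=1$ and the employment rate is unrestricted.

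\subsection{Limits}

The linear entries in Table~\ref{tab:regret} have three different causes. When all outcomes are public, a fixed number of early failures convinces every firm at once, no matter how many firms there are. When none are public, each firm has to discover for itself that a poor candidate is poor. And when jobs are scarce, the market soon finds enough workers who look better than any newcomer, and it stops trying newcomers.

Some limit on the horizon is also needed. For fixed $q$, a run of about $\log n$ failures reaches every firm, so regret eventually grows linearly, with a slope of at least $n^{-C}$ (Lemma~\ref{lem:lockout}). Horizons that are polynomial in $n$ are thus the right scale for Theorem~\ref{thm:phase}.

\section{Ensembling}
\label{sec:ensembling}

It is tempting to think that an ensemble must do at least as well as the polyculture it summarizes. It has all of the firms' initial samples, it misses no outcomes, and it draws the correct Bayesian conclusion from them. But its future data depend on whom it hires. Its initial samples make the first mistakes rare and small, and nothing ever corrects some of them.

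\begin{theorem}[Informal]
\label{thm:ensemble}
Suppose that $\rho>\rho^*$, the hiring order is random, and $q=1/\sqrt n$. For all horizons up to $e^{c\sqrt n}$, polyculture has Bayesian regret $O(n^{3/2}\log^2(nT))$, while the ensemble built from it has Bayesian regret $\Omega(T)$.
\end{theorem}

At the longest of these horizons, polyculture's regret is polynomial in $n$ and the ensemble's is exponential in $\sqrt n$. This does not conflict with the simulations of \citet{hr}, which use $q=1$ and $200$ rounds. Nor does it conflict with their observation that a monoculture could explore well by adopting a UCB algorithm \citep{auer}. They doubt that such a monoculture is feasible, because it would ask each user to act against its best estimate. The polyculture gets the same effect while every firm acts on its own estimate.

\section{Conclusion}

Does the externality in hiring force enough exploration? It does not when everyone shares a track record, whether or not they share a prior. It does when jobs are plentiful and firms' records overlap without coinciding, even if the overlap is $99\%$. So a policy that diversified algorithms while requiring them to train on one common database would, in this model, remove the main source of polyculture's advantage.

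We note three limitations. First, our constants are not optimized, and the guarantee for $q$ near $1$ applies only to very large markets. Second, we have not settled the boundary $\rho=\rho^*$, or the case in which $q=0$ and $\rho<\rho^*$. Third, our firms do not ask why a candidate is still available. A firm that reasoned about this would discount its own optimism, and we leave open how much exploration would survive.

\newpage
\appendix

\section{Polyculture with Fixed Qualities}
\label{app:fixed}

\paragraph*{Notation.}
Label the candidates so that $\mu_1\ge\dots\ge\mu_k$. Call the first $n$ \textit{good} and the rest \textit{bad}. Then $\Delta_i=\mu_i-\mu_{n+1}$ for good $i$, and $\Delta_i=\mu_n-\mu_i$ for bad $i$. In this appendix we allow any $\alpha,\beta\ge0$ with $\alpha+\beta+N_0>0$. We fix $\eta\in(0,1/2)$ and assume that
\begin{equation}
\label{eq:assume}
\eta\le\mu_n\le m-\eta\qquad\text{and}\qquad 0<q\le1-\eta.
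\end{equation}
Constants $C$ and $C_1$ depend only on $\eta,\alpha,\beta,N_0$, and $C$ may change from line to line.

Give each candidate $i$ a \textit{tape} of independent uniform variables $U_{i1},U_{i2},\dots$ on $[0,1]$. Her $s$th hire has outcome $Y_{is}=\one\{U_{is}\le\mu_i\}$. Firm $j$ sees this outcome if it made the hire or if $B_{ijs}=1$, where the $B_{ijs}$ are independent Bernoulli$(q)$ coins. Let $S_{ij}$ be the number of successes among $j$'s initial samples of $i$. The hiring order in a round may be any function of the past and of independent randomness.

Who makes a hire, and who will see it, are determined without reference to the tape entry it uses. So by optional skipping, the entries of $i$'s tape that firm $j$ sees form an iid sequence, and for fixed $j$ these sequences are independent across candidates. Likewise, the entries used when $j$ hires $i$ and $B_{ijs}=0$ form an iid sequence. We extend any finite such sequence with fresh draws. We will often use the Chernoff bound: if $Z$ is a sum of independent indicators and $\E Z\ge z$, then $\P(Z\le z/2)\le e^{-z/8}$.

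For good $i$, define
\[
\nu_i=\min\{\mu_i,\mu_n+\eta/2\},\qquad X_{is}=\one\{U_{is}\le\nu_i\}-\nu_i .
\]
Then $\mu_n\le\nu_i\le m-\eta/2$, and hence $\nu_i(1-\nu_i)\ge\eta/4$. The $X_{is}$ have mean zero and satisfy $X_{is}\le Y_{is}-\nu_i$. For every bad $b$,
\begin{equation}
\label{eq:cap}
\mu_i-\mu_b\le(2/\eta)(\nu_i-\mu_b),
\end{equation}
since either $\nu_i=\mu_i$ or $\nu_i-\mu_b\ge\eta/2$. A firm is \textit{optimistic} about $i$ if it scores her at least $\nu_i$.

The proofs have a parameter $\ell\in[0,L]$. Set
\begin{gather*}
A=\frac{9(\alpha+\beta+1)^2L}{q},\qquad
w=\frac{4(\sqrt{q\ell}+2)}{\eta},\qquad
p=\frac{\eta^{N_0}}{4}e^{-2w^2/\eta},\\
h=\frac{w^2+L}{q},\qquad
g=\Bigl\lceil\frac{2h+16L}{p}\Bigr\rceil .
\end{gather*}
Since $w^2\le C(1+q\ell)$, there is a constant $C_1$ such that
\begin{equation}
\label{eq:params}
1/p\le Ce^{C_1q\ell},\qquad h\le CL/q,\qquad g\le C(L/q)e^{C_1q\ell}.
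\end{equation}

\paragraph*{Key events.}
Call an event \textit{negligible} if its probability is at most $CLk^2Te^{-L}$. Total regret never exceeds $kT$, so a negligible event contributes at most $CL$ to $\Reg(T)$. Let $\cE$ be the event that the following hold for all $i$ and $j$.
\begin{enumerate}
\item[(E1)] For $N\le N_0+T$, the number of successes in $j$'s first $N$ observations of $i$ (initial samples first) is within $\sqrt{NL}$ of $N\mu_i$.
\item[(E2)] For $s\le T$ with $qs\ge8L$, we have $\sum_{r\le s}B_{ijr}\ge qs/2$.
\item[(E3)] If $i$ is good and $N\le T$, the sum of $X_{ir}$ over the first $N$ indices $r$ at which $j$ hires $i$ and $B_{ijr}=0$ is at least $-\sqrt{NL}$.
\end{enumerate}
By the Hoeffding, Chernoff, and union bounds, the complement of $\cE$ is negligible.

Call a good candidate \textit{typical} if $\sum_{r\le s}X_{ir}\ge-\sqrt{s\ell}$ for all $s\le T$. By Hoeffding's maximal inequality, the probability that this fails for some $s\in[2^a,2^{a+1})$ is at most $\exp(-2\cdot2^a\ell/2^{a+1})=e^{-\ell}$. There are at most $1+\log_2T\le L$ such ranges, so
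\begin{equation}
\label{eq:typical}
\P(i\text{ is not typical})\le Le^{-\ell}.
\end{equation}

\paragraph*{Statement and proof of Theorem~\ref{thm:fixed}.}

\begin{formaltwo}[Formal]
There is a constant $C$ such that, under \eqref{eq:assume}, polyculture satisfies the following for all $n$, $k$, and $T$.
\begin{enumerate}
\item[(i)] For any hiring orders, with $\gamma=1/(1+Cq)$,
\[
\Reg(T)\le\frac{CL}{q}\Bigl(\sum_{i>n}\min\{1/\Delta_i,\sqrt T\}+Tn^{1-\gamma}\Bigr).
\]
\item[(ii)] If the order is drawn uniformly and independently in each round, and $n\ge C(kT)^{Cq}L/q$, then
\[
\Reg(T)\le(kT)^{Cq}\,\frac{CL}{q}\sum_{i=1}^k\min\{1/\Delta_i,\sqrt T\}.
\]
\end{enumerate}
\end{formaltwo}

\begin{proof}[Proof of (i)]
We charge each mistaken hire to a good candidate who was passed over, as in the analysis of UCB for matroid bandits \citep{kveton}. Work on $\cE$ and outside the negligible event of Lemma~\ref{lem:rectangle}, and let $M$ be the number of good candidates who are not typical.

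Fix a round. The number of firms that hire a bad candidate equals the number of good candidates left unhired. Take a maximal matching between these firms and these candidates, in which a firm may be matched only to a candidate about whom it is optimistic. Equally many firms and candidates are unmatched, and no unmatched firm is optimistic about an unmatched candidate. By Lemma~\ref{lem:rectangle}, fewer than $g+M$ candidates are unmatched. So the unmatched firms and candidates account for regret at most $g+M$.

Now suppose that firm $j$ is matched to $i$ and hired $b$, and that this is $b$'s $s$th hire. Since $i$ was available, $j$ scores $b$ at least $\nu_i$. By Lemma~\ref{lem:accuracy},
\[
\Delta_b\le\nu_i-\mu_b\le\sqrt{A/s}.
\]
Thus $s\le A/\Delta_b^2$, and by \eqref{eq:cap} this pair accounts for regret at most $(2/\eta)\sqrt{A/s}$. Summing over $s\le\min\{T,A/\Delta_b^2\}$ and over $b$, and using \eqref{eq:typical},
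\[
\Reg(T)\le\frac4\eta\sum_{b>n}\min\{A/\Delta_b,\sqrt{AT}\}+T\bigl(g+nLe^{-\ell}\bigr)+CL.
\]
Take $\ell=\gamma\ln n$ with $\gamma=1/(1+C_1q)$. Then $e^{C_1q\ell}=ne^{-\ell}=n^{1-\gamma}$, and the claim follows from \eqref{eq:params}.
\end{proof}

This argument uses only that no firm scores an unhired candidate above its own hire. It therefore applies to any stable matching in which all firms and candidates find each other acceptable.

\begin{proof}[Proof of (ii)]
Take $\ell=L$. By \eqref{eq:params}, $1/p\le C(kT)^{Cq}$, and the hypothesis on $n$ gives $pn\ge\max\{8L,4h\}$. Call a round \textit{clean} if, at its start, all scores obey the bound in Lemma~\ref{lem:accuracy} and every good candidate has at least $pn/4$ optimistic firms. Outside a negligible event, all rounds are clean. Indeed, all good candidates are typical by \eqref{eq:typical}. For each good $i$ and $s<T$, at least $pn/2$ of the events $O_{ijs}$ of Lemma~\ref{lem:optimism} occur, by the Chernoff bound. And at most $h\le pn/4$ of the corresponding firms fail to be optimistic.

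Let $\bar\mu=(\mu_n+\mu_{n+1})/2$ and $y_i=\mu_i-\bar\mu$, so that $|y_i|\ge\Delta_i/2$. In a given round, let $V(x)$ be the number of candidates with $|y_i|\ge x$ who are either bad and hired or good and unhired. Since $V$ is nonincreasing, the regret of the round is
\begin{equation}
\label{eq:layer}
\int_0^1V(x)\,dx\le\frac2\eta\int_0^{\eta/2}V(x)\,dx .
\end{equation}

Fix $x\in(0,\eta/2]$. Call a candidate who has been hired $s$ times before the round \textit{settled} if $\sqrt{A/(s+1)}\le\max\{x,|y_i|\}/8$.\footnote{This follows the distinction between saturated and unsaturated arms in analyses of Thompson sampling \citep{ag}.} In a clean round, all scores of a settled candidate lie between $\bar\mu+\phi_-(y_i)$ and $\bar\mu+\phi_+(y_i)$, where
\[
\phi_\pm(y)=y\pm\max\{x,|y|\}/8 .
\]
Both functions are strictly increasing. Let $\Pi$ be the number of unsettled candidates hired in the round. We bound $V(x)$ in terms of $\Pi$ in a clean round, with expectations taken conditional on the past.

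First consider bad hires with $y_i\le-x$. At most $\Pi$ of them are unsettled. Let $H$ be the number of settled candidates with $y_i\ge-x/2$, and let $r=\max\{n-H,0\}$. Since $\phi_+(-x)<\phi_-(-x/2)$, a settled candidate with $y_i\le-x$ can be hired only after all $H$ of these are gone. So there are at most $r$ such hires. Every settled good candidate is among the $H$, so at least $r$ good candidates are unsettled. Lemma~\ref{lem:pairing} with $z=0$ gives $r\le8\,\E\Pi/p$.

Next consider unhired good candidates with $y_i\ge x$. Let $r'$ be the number of unsettled candidates with $y_i\ge x$. They are good and have $\nu_i\ge\bar\mu+x$. Settled candidates with $y_i\ge x/2$ are also good, so there are at most $n-r'$ of them. Lemma~\ref{lem:pairing} with $z=x$ gives $r'\le8\,\E\Pi/p$. Now suppose that $u\ge1$ settled candidates with $y_i\ge x$ go unhired. Then every hire is made at a score of at least $\bar\mu+7x/8>\bar\mu+\phi_+(0)$, so every settled hire is good. But at least $u$ hires are bad. Hence $u\le\Pi$.

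Putting these together, $\E V(x)\le2\,\E\Pi+r+r'\le18\,\E\Pi/p$. Over all rounds, candidate $i$ is hired while unsettled at most $\min\{T,64A/\max\{x,|y_i|\}^2\}$ times. The integral of this expression over $x>0$ is at most $\min\{128A/|y_i|,16\sqrt{AT}\}$. So by \eqref{eq:layer},
\[
\Reg(T)\le\frac Cp\sum_{i=1}^k\min\{A/\Delta_i,\sqrt{AT}\}+CL,
\]
which gives the claim.
\end{proof}

\begin{lemma}
\label{lem:accuracy}
On $\cE$, if candidate $i$ has been hired $s<T$ times, then every firm's score for her is within $\sqrt{A/(s+1)}$ of $\mu_i$.
\end{lemma}
\begin{proof}
If $qs<8L$, the bound is at least $1$. Otherwise, by (E2), the firm has $N\ge qs/2$ observations of her. By (E1), its error is at most
\[
\frac{\alpha+\beta+\sqrt{NL}}{\alpha+\beta+N}\le(\alpha+\beta+1)\sqrt{L/N}\le\sqrt{A/(s+1)}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:optimism}
For good $i$, each firm $j$, and $0\le s<T$, there is an event $O_{ijs}$, determined by $i$'s tape, $S_{ij}$, and the coins $(B_{ijr})_r$, with the following properties.
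\begin{enumerate}
\item[(a)] Conditional on the tapes, if $i$ is typical then $O_{ijs}$ has probability at least $p$.
\item[(b)] On $\cE$, whenever $i$ has been hired exactly $s$ times, all but at most $h$ of the firms $j$ for which $O_{ijs}$ occurs are optimistic about her.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\nu=\nu_i$. In both cases below, $O_{ijs}$ requires that $S_{ij}=N_0$, which has probability at least $\eta^{N_0}$ independently of everything else.

Suppose first that $qs\le w^2$. Let $O_{ijs}$ also require that $B_{ijr}=0$ for all $r\le s$. This has probability $(1-q)^s\ge e^{-qs/(1-q)}\ge e^{-w^2/\eta}$, which gives (a). If $O_{ijs}$ occurs and $j$ has never employed $i$, then $j$ scores her $m\ge\nu$. At most $s\le w^2/q$ firms have employed her, which gives (b).

Now suppose that $qs>w^2$. Let $Z=\sum_{r\le s}B_{ijr}X_{ir}$, and let $O_{ijs}$ also require that $Z\ge\sqrt{qs}$. For (a), fix a typical tape and put $\Sigma=\sum_{r\le s}X_{ir}$. Exactly $(1-\nu)s-\Sigma$ of its terms equal $-\nu$. Let $\lambda=w/\sqrt{qs}<1$, and let $\mathbb Q$ be the law of the $s$ coins under which those attached to negative terms have bias $q(1-\lambda)$ and the others have bias $q$. Then
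\begin{align*}
\E_{\mathbb Q}Z&=q\Sigma+q\lambda\nu\bigl((1-\nu)s-\Sigma\bigr)
=q(1-\lambda\nu)\Sigma+q\lambda\nu(1-\nu)s\\
&\ge-q\sqrt{s\ell}+(\eta/4)w\sqrt{qs}=2\sqrt{qs}.
\end{align*}
The variance of $Z$ under $\mathbb Q$ is at most $qs$. By Cantelli's inequality, $\mathbb Q(Z\ge\sqrt{qs})\ge1/2$. Bounding each coin's relative entropy by its $\chi^2$ divergence,
\[
\KL(\mathbb Q\,\|\,\P)\le\frac{s(q\lambda)^2}{q(1-q)}\le\frac{w^2}{\eta}.
\]
For any event $E$, the data processing inequality gives $\KL(\mathbb Q\,\|\,\P)\ge\mathbb Q(E)\ln(1/\P(E))-\ln2$. Therefore $\P(Z\ge\sqrt{qs})\ge\frac14e^{-2w^2/\eta}$, proving (a).

For (b), suppose that $O_{ijs}$ occurs and that $j$ has employed $i$ a total of $s_j$ times. Its initial score for her was $m\ge\nu$. So it is optimistic provided that the sum of $Y_{ir}-\nu$ over the hires it has seen is nonnegative. Since $Y_{ir}-\nu\ge X_{ir}$, (E3) shows that this sum is at least $Z-\sqrt{s_jL}\ge\sqrt{qs}-\sqrt{s_jL}$. This is negative only if $s_j>qs/L$. As $\sum_js_j=s$, there are at most $L/q$ such firms.
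\end{proof}

\begin{lemma}
\label{lem:rectangle}
Outside a negligible event, there is no round with $g$ firms and $g$ typical good candidates such that none of these firms is optimistic about any of these candidates.
\end{lemma}
\begin{proof}
Condition on the tapes. Fix a set $J$ of $g$ firms, a set $I$ of $g$ typical good candidates, and a count $s_i<T$ for each $i\in I$. The $g^2$ events $O_{ijs_i}$ are independent, and each has probability at least $p$. By the Chernoff bound, the probability that at most $pg^2/2$ of them occur is at most $e^{-pg^2/8}\le e^{-2Lg}$. There are at most $(n^2T)^g\le e^{Lg}$ choices of $J$, $I$, and the counts. So except with probability $e^{-L}$, more than $pg^2/2\ge hg$ of the events occur for every choice. In that case some $i\in I$ has $O_{ijs_i}$ for more than $h$ firms in $J$. On $\cE$, one of these firms is optimistic about her, by Lemma~\ref{lem:optimism}(b).
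\end{proof}

\begin{lemma}
\label{lem:pairing}
In the setting of the proof of (ii), fix a clean round and $z\in\{0,x\}$. Suppose that there are $r$ unsettled good candidates with $\nu_i\ge\bar\mu+z$, and that at most $n-r$ settled candidates have $y_i\ge z-x/2$. Then $\E\Pi\ge pr/8$.
\end{lemma}
\begin{proof}
For $t\in[-x/4,x]$, we have $\phi_+(t-x/8)=t$ and $\phi_-(t-x/8)=t-x/4$. Thus:
\begin{quote}
$(*)$ If some firm scores a settled candidate at least $\bar\mu+t$, then she has $y_i\ge t-x/8$, and every firm scores her at least $\bar\mu+t-x/4$.
\end{quote}
Before the order is drawn, pair the $r$ unsettled candidates with the last $r$ turns of the round. Say that a pair \textit{succeeds} if the firm that takes the turn is optimistic about the candidate. Each pair succeeds with probability at least $p/4$. It suffices to show that at most $2\Pi$ pairs succeed.

At most $\Pi$ pairs contain a candidate who is hired in this round. In every other successful pair, the candidate is available at the paired turn, so the firm hires someone at a score of at least $\bar\mu+z$. Say that $a$ of these hires are unsettled and $a'$ are settled. We show that $a+a'\le\Pi$. This is immediate if $a'=0$.

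If $a'\ge1$, then by $(*)$, a candidate whom every firm scores at least $\bar\mu+z-x/4$ was available throughout the first $n-r$ turns. By $(*)$ again, every settled candidate hired in those turns has $y_i\ge z-3x/8$. So do the $a'$ settled candidates hired later. There are at most $n-r$ such candidates in all, so at least $a'$ of the first $n-r$ hires are unsettled. These are distinct from the $a$ later ones, so $a+a'\le\Pi$.
\end{proof}

\section{Bayesian Regret}
\label{app:bayes}

\paragraph*{Notation.}
From now on $\alpha,\beta\ge1$, and the qualities are drawn independently from Beta$(\alpha,\beta)$, with distribution function $F$. We keep the tapes and coins of Appendix~\ref{app:fixed}, but no longer label candidates in order of quality. The good candidates are still the best $n$. We fix $\rho=n/k\in(0,1)$ and take $n$ large. Constants $c,C>0$ may depend on $\alpha,\beta,N_0,\rho$, and on $q$ where $q$ is fixed. \textit{With high probability} means except with probability $e^{-cn}$.

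Define $\mu^*$ by $F(\mu^*)=1-\rho$, so that $\rho>\rho^*$ if and only if $\mu^*<m$. The prior density is bounded, and it is at least some $\kappa>0$ near $\mu^*$. Let $\tau_i$ be the $n$th highest quality among candidates other than $i$, so that $\Delta_i=|\mu_i-\tau_i|$. Since $\mu_i$ is independent of $\tau_i$,
\begin{equation}
\label{eq:avg}
\E\min\{1/\Delta_i,\sqrt T\}\le C\int_0^1\min\{1/x,\sqrt T\}\,dx\le C(1+\ln T).
\end{equation}
The regret of a round is at least the sum of $\Delta_i$ over unhired good candidates. It is also at least the sum of $\Delta_i$ over hired bad candidates.

\paragraph*{Key events.}
For any fixed $\delta>0$, the $n$th highest quality is within $\delta$ of $\mu^*$ with high probability. Fix $\delta$ with $3\delta<\min\{\mu^*,1-\mu^*\}$, and also with $\mu^*+\delta<m$ in case $\mu^*<m$. Call a candidate \textit{poor} if $\mu_i\le\mu^*-2\delta$, and a \textit{star} if $\mu^*+2\delta\le\mu_i\le\mu^*+3\delta$. With high probability, poor candidates are bad, stars are good, and both have $\Delta_i\ge\delta$. A star is \textit{$D$-unlucky} if $Y_{i1}=\dots=Y_{iD}=0$. Each candidate is a $D$-unlucky star with probability at least $c(1-\mu^*-3\delta)^D$.

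\paragraph*{Statement and proof of Theorem~\ref{thm:phase}.}

\begin{formalone}[Formal]
Fix $\alpha,\beta\ge1$, $N_0\ge0$, $q\in[0,1]$, and $\rho\in(0,1)$. There is $\theta_0>0$ such that, for each fixed $\theta\in(0,\theta_0]$ and $T=\lfloor n^\theta\rfloor$, the following hold as $n\to\infty$, for any hiring orders.
\begin{enumerate}
\item[(a)] If $0<q<1$ and $\rho>\rho^*$, polyculture has $\BR(T)=O(n\log^2T)$.
\item[(b)] Monoculture has $\BR(T)=\Theta(nT)$. So does polyculture if $q=1$, or if $q=0$ and $\rho>\rho^*$, or if $0<q<1$ and $\rho<\rho^*$.
\item[(c)] Every policy that starts with $N_0$ samples per candidate, hires $n$ candidates per round, and sees all outcomes has $\BR(T)=\Omega(n\log^2T)$.
\end{enumerate}
\end{formalone}
\begin{proof}
For (a), choose $\eta$ with $2\eta<\mu^*<m-2\eta$ and $q\le1-\eta$. Then \eqref{eq:assume} holds with high probability. By Theorem~\ref{thm:fixed}(i) and \eqref{eq:avg}, for $2\le T\le n^\gamma$,
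\[
\BR(T)\le Cn\ln n\ln T+Cn\ln n+nTe^{-cn}.
\]
Take $\theta_0=\min\{\gamma,1/2\}$, and note that $\ln n=O(\ln T)$. In the other cases take $\theta_0=1/2$. The upper bound in (b) is trivial, and the lower bounds are Lemmas~\ref{lem:lockout}, \ref{lem:silo}, and~\ref{lem:scarce}. Part (c) is Lemma~\ref{lem:planner}.
\end{proof}

\paragraph*{Statement and proof of Theorem~\ref{thm:ensemble}.}

\begin{formalthree}[Formal]
Fix $\alpha,\beta\ge1$, $N_0\ge0$, and $\rho\in(\rho^*,1)$. Let $q=n^{-1/2}$, and let the hiring order be drawn uniformly and independently in each round. There are $c,C>0$ such that, for all large $n$ and $C\le T\le e^{c\sqrt n}$,
\[
\BR_{\mathrm{poly}}(T)\le Cn^{3/2}\ln^2(nT)
\qquad\text{and}\qquad
\BR_{\mathrm{ens}}(T)\ge\frac{cnT}{1+nN_0}.
\]
\end{formalthree}
\begin{proof}
In this range $L\le4c\sqrt n$ for large $n$. So $(kT)^q$ is bounded and $L/q\le4cn$. For small enough $c$, the hypothesis of Theorem~\ref{thm:fixed}(ii) holds. As \eqref{eq:assume} holds with high probability, that theorem and \eqref{eq:avg} give
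\[
\BR_{\mathrm{poly}}(T)\le C\sqrt n\,L\,k(1+\ln T)+nTe^{-\Omega(n)},
\]
which is the first bound. If $N_0=0$, the ensemble is the ordinary monoculture, and the second bound follows from Lemma~\ref{lem:lockout}. Otherwise it follows from Lemma~\ref{lem:ensemble}.
\end{proof}

\begin{lemma}
\label{lem:lockout}
Under monoculture, and under polyculture with $q=1$, we have $\BR(T)\ge cnT$ for all $T\ge C$. Under polyculture with fixed $q\in(0,1)$, we have $\BR(T)\ge n^{-C}T$ for all $T\ge C\ln n$.
\end{lemma}
\begin{proof}
Let $\xi_{ij}$ be the infimum of firm $j$'s score for $i$ along its infinite sequence of observations of her. These scores are positive and converge to $\mu_i>0$, so $\xi_{ij}>0$ almost surely. Choose $\eps>0$ with $\P(\xi_{ij}\ge\eps)>\rho$. For fixed $j$, the $\xi_{ij}$ are iid. So with high probability, every firm has at least $n$ candidates whom it never scores below $\eps$. One of them is always available, so no hire is ever made at a score below $\eps$.

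Choose $D_0$ with $(\alpha+N_0)/(\alpha+\beta+N_0+D_0)<\eps$. When all outcomes are public, a $D_0$-unlucky star is hired at most $D_0$ times. Hence $\BR(T)\ge c\delta k(T-D_0)$.

When $q<1$, let $D=\lceil8(D_0+\ln2n)/q\rceil$. By the Chernoff and union bounds, with probability at least $1/2$ every firm has $B_{ijr}=1$ for at least $D_0$ indices $r\le D$. If this happens and $i$ is a $D$-unlucky star, she is hired at most $D$ times. The two events occur together with probability at least $n^{-C}$. So $\BR(T)\ge\delta(n^{-C}-e^{-cn})(T-D)$, which suffices.
\end{proof}

\begin{lemma}
\label{lem:silo}
If $q=0$ and $\rho>\rho^*$, polyculture has $\BR(T)\ge cnT$ for all $T\le cn$.
\end{lemma}
\begin{proof}
Call a candidate \textit{modest} if $\mu_i\le m-\delta$. Since $\mu^*<m-\delta$, there are constants $\eps,b>0$ such that, with high probability, at most $n-\eps k$ candidates are not modest, and each firm $j$ has $S_{ij}=N_0$ for at least $4bk$ poor candidates. Condition on such qualities and initial samples, and let $T\le bk$. Let $W$ be the total number of hires of poor candidates.

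Call a turn \textit{open} if fewer than $bk$ poor candidates have been hired earlier in that round. At most $W/b$ turns are not open. At an open turn, the firm has at least $2bk$ available poor candidates whom it has never employed and scores exactly $m$.

Call a hire \textit{new} if the firm has never employed that candidate before. A new hire has score at most $m$. So it can occur at an open turn only if the top available score is $m$, and then the firm hires a poor candidate with probability at least $2b$. The expected number of new hires is therefore at most $\E W/b+\E W/(2b)\le2\,\E W/b$.

A repeat hire at an open turn has score at least $m$. If the firm has employed the candidate $s\ge1$ times, this requires those $s$ outcomes to average at least $m$. For a modest candidate, Hoeffding's inequality shows that each new hire is followed in expectation by at most $\sum_{s\ge1}e^{-2\delta^2s}\le1/(2\delta^2)$ such repeats. At least $\eps k$ modest candidates are hired in every round, so
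\[
\eps kT\le\frac{\E W}{b}+\Bigl(1+\frac1{2\delta^2}\Bigr)\frac{2\,\E W}{b}.
\]
Each hire of a poor candidate costs at least $\delta$, which completes the proof.
\end{proof}

\begin{lemma}
\label{lem:scarce}
If $0<q<1$ and $\rho<\rho^*$, polyculture has $\BR(T)\ge cnT$ whenever $C\le T\le cn/\ln n$.
\end{lemma}
\begin{proof}
Call $i$ \textit{strong} if $\mu_i\ge m$ and $\sum_{r\le s}Y_{ir}\ge(m+\eps)s$ for all $s\ge s_0$. By the strong law of large numbers, we can choose $\eps>0$ and $s_0\ge1$ so that this has probability greater than $\rho+2\eps$. With high probability there are at least $n+2\eps k$ strong candidates. In a given round, a strong candidate is a \textit{novice} if she has been hired fewer than $s_0$ times before, and a \textit{veteran} otherwise.

For strong $i$, let $G_{ijs}$ be the event that $S_{ij}=N_0$ and
\[
B_{ij1}=\dots=B_{ijs}=0\ \text{ if } s<s_0,\qquad
\sum_{r\le s}B_{ijr}(Y_{ir}-m)>0\ \text{ if } s\ge s_0.
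\]
Conditional on the qualities and tapes, the last sum has mean at least $q\eps s$ and variance at most $qs$. By Cantelli's inequality, it is positive with probability at least $q\eps^2/2$. So each $G_{ijs}$ has conditional probability at least some constant $b>0$.

Let $g'=\lceil C\ln k\rceil$ for a large constant $C$. We claim that with high probability, for every set $I$ of at least $\eps k$ strong candidates and all counts $s_i<T$, all but $g'$ firms $j$ have $G_{ijs_i}$ for at least $b\eps k/2$ members of $I$. Indeed, any given $g'$ firms all fall short with probability at most $e^{-g'b\eps k/8}$, and there are at most $(T+1)^kn^{g'}$ choices of $I$, the counts, and the firms. Put $b'=b\eps/4$, and take $T\le b'k$. A firm employs at most $T$ candidates in all. So each firm that does not fall short has at least $b'k$ members of $I$ whom it scores exactly $m$ (if they are novices) or above $m$ (if they are veterans).

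Set $D=\lceil2s_0/b'^2\rceil$. With high probability, at least $c_1k$ candidates are $D$-unlucky stars, for a constant $c_1>0$. Condition on qualities, tapes, coins, and initial samples for which all of the above hold.

Call a hire \textit{low} if it is made at a score of at most $m$. Call a turn \textit{regular} if the firm has at least $b'k$ available novices whom it scores exactly $m$. In each round, at least $2\eps k$ strong candidates go unhired. If $\eps k$ of them are veterans, at most $g'$ hires are low. Otherwise $\eps k$ of them are novices, and all but $g'$ turns are regular. Either way, the round has at most $g'$ low hires at irregular turns.

At a regular turn whose top available score is $m$, the firm chooses uniformly among at least $b'k$ tied candidates. It picks a novice with probability at least $b'$, and any given candidate with probability at most $1/(b'k)$. Novices are hired at most $s_0k$ times in total, so the expected number of these turns is at most $s_0k/b'$. Each candidate thus receives, in expectation, at most $s_0/b'^2\le D/2$ low hires at regular turns. By Markov's inequality, she receives fewer than $D$ with probability at least $1/2$.

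The first $D$ hires of a $D$-unlucky star are all low. So in expectation, at least $c_1k/2-g'T\ge c_1k/4$ stars are hired fewer than $D$ times. Each of them contributes regret at least $\delta(T-D)$.
\end{proof}

\begin{lemma}
\label{lem:planner}
Every policy as in Theorem~\ref{thm:phase}(c) has $\BR(T)\ge cn\ln^2T$ whenever $C\le T\le n$.
\end{lemma}
\begin{proof}
For a set $H$ of $n$ candidates, let
\[
\mathrm{loss}(H)=\sum_{i\in H}(\mu^*-\mu_i)^++\sum_{i\notin H}(\mu_i-\mu^*)^+ .
\]
The regret of hiring $H$ is $\mathrm{loss}(H)-\mathrm{loss}(H^*)$, where $H^*$ is the set of good candidates. Candidate $i$ contributes to $\mathrm{loss}(H^*)$ only if $\mu_i$ lies between $\mu^*$ and $\tau_i$. Now $F(\tau_i)$ is an order statistic of $k-1$ uniform variables, with mean $F(\mu^*)$ and variance at most $1/k$. Also $|F(y)-F(\mu^*)|\ge c|y-\mu^*|$ on $[0,1]$. Therefore $\E\,\mathrm{loss}(H^*)\le Ck\,\E(\tau_i-\mu^*)^2\le C$.

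Fix $i$, and let $N_i$ be the number of times she is hired. For $0<x\le x_0$, with $x_0$ a small constant, let $\P_\pm$ be the law of the history given $\mu_i=\mu^*\pm x$. Put $G(x)=\E_-N_i+\E_+(T-N_i)$. Her expected contribution to the total loss is at least $\kappa\int_0^{x_0}xG(x)\,dx$.

By the chain rule for relative entropy, $\KL(\P_-\|\P_+)\le Cx^2(N_0+\E_-N_i)$. The Bretagnolle--Huber inequality \citep[Theorem 14.2]{ls} states that $\P_-(E)+\P_+(E^c)\ge\frac12\exp(-\KL(\P_-\|\P_+))$ for every event $E$. Taking $E=\{N_i\ge T/2\}$ gives
\[
G(x)\ge c_2T\exp\bigl(-C_2x^2G(x)\bigr)
\]
for constants $c_2,C_2>0$. If $x\ge T^{-1/4}$ and $G(x)\le\ln T/(4C_2x^2)$, it follows that $c_2T^{3/4}\le\sqrt T\ln T/(4C_2)$, which is false for large $T$. So $G(x)\ge c\ln T/x^2$ on $[T^{-1/4},x_0]$, and her expected contribution is at least $c\ln^2T$. Summing over candidates, $\BR(T)\ge ck\ln^2T-CT$.
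\end{proof}

\begin{lemma}
\label{lem:ensemble}
If $N_0\ge1$, ensemble monoculture has $\BR(T)\ge cT$ for all $T\ge1$.
\end{lemma}
\begin{proof}
Let $N=nN_0$ and $\eps=N^{-1/2}$. Let $\xi_i$ be the infimum of $i$'s score along her infinite sequence of observations, beginning after the $N$ initial samples. Her score is always within $(\alpha+\beta)/N$ of her empirical mean. The empirical means form a reverse martingale, so Doob's inequality and Hoeffding's lemma show that they ever drop to $\mu_i-y$ with probability at most $e^{-2Ny^2}$. Integrating over $\mu_i$, for any level $z$,
\[
\P(\xi_i<z\le\mu_i)\le C\Bigl(\frac{\alpha+\beta}{N}+\int_0^\infty e^{-2Ny^2}\,dy\Bigr)\le C\eps .
\]
So for a large constant $a$ and all large $n$,
\[
\P(\xi_i\ge\mu^*-a\eps)\ge\rho+\kappa a\eps/2
\qquad\text{and}\qquad
\P(\mu_i\ge\mu^*+a\eps)\le\rho-\kappa a\eps .
\]
Fix $i$. Since $k\eps\ge\sqrt{k/N_0}$, Chebyshev's inequality lets us choose $a$ so that the following has probability at least $1/2$: among the other candidates, at least $n$ never score below $\mu^*-a\eps$, and fewer than $n$ have quality at least $\mu^*+a\eps$.

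Independently of this, $\mu_i\in[\mu^*+2a\eps,\mu^*+3a\eps]$ with probability at least $\kappa a\eps$. Given any such $\mu_i$, the Berry--Esseen theorem shows that her initial score is below $\mu^*-a\eps$ with probability at least a positive constant. When all of this happens, she is good, she has $\Delta_i\ge a\eps$, and she is never hired. Summing over candidates and rounds, $\BR(T)\ge ckT\eps^2\ge cT/N_0$.
\end{proof}

\end{document}
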